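\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Exact orders of the linear approximation for quasi-linear parabolic control problems with $L^q$ tracking and small controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the optimal pairs of a locally controlled quasi-linear parabolic equation with those of its linearization at zero, for an $L^q$ tracking cost with a quadratic control term. For $q\ge2$, Liu, Wang and Zhang obtained error estimates of order two in the size of the data. We show that these estimates fail for every $q\in[1,2)$, whenever the (sufficiently smooth) nonlinearity has a nonzero quadratic part. Suppose in addition that the control region is smooth, and that the initial datum, the target and the admissible controls are all of size at most $\delta$. We then determine the exact order in $\delta$ of the worst-case $L^2$ errors. For the optimal controls it is $q$. For the optimal trajectories it is $2$ if $q\ge2$, it is $1+q/2$ if $1<q<2$, and it drops to $1$ at $q=1$. The lower bounds also hold when the admissible set is fixed.
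\end{abstract}

\noindent{\bf Key Words.} Quasi-linear parabolic equation, linear approximation, optimal control, subquadratic cost, lower bound

\medskip

\noindent{\bf AMS subject classifications.} 35K59, 49K20, 49K40, 93C20.

\section{Introduction}

Controls for nonlinear diffusion processes are often designed on a linearized model. For a prescribed small control, linearization changes the state by a quadratic amount. An optimal control, however, reacts to the modelling error, and this reaction may be much larger than the error itself. In this paper we measure how large it can be, in terms of the exponent of the tracking cost.

Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain, let $T>0$, and let $\omega\neq\emptyset$ be open with $\overline\omega\subset\Omega$. Write $Q=\Omega\times(0,T)$, $Q_\omega=\omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Functions on $Q_\omega$ are extended by zero, and $|\cdot|_s$ is the norm of $L^s(Q)$. We compare the systems
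\begin{equation}\label{nl}
\left\{\begin{array}{ll}
y_t-\sum\limits_{i,j=1}^n(a^{ij}(y)y_{x_i})_{x_j}+f(y)=\chi_\omega u&\mbox{in }Q,\\[2mm]
y=0\ \mbox{ on }\Sigma,\qquad y(\cdot,0)=y_0&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
and
\begin{equation}\label{lin}
\left\{\begin{array}{ll}
w_t-\Delta w=\chi_\omega v&\mbox{in }Q,\\[1mm]
w=0\ \mbox{ on }\Sigma,\qquad w(\cdot,0)=y_0&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
under the assumptions of Liu, Wang and Zhang \cite{LWZ}:

\medskip
\noindent{\bf (H1)} $a^{ij},f\in C^2(\mathbb R)$, the matrix $(a^{ij})$ is symmetric and uniformly positive definite, $(a^{ij}(0))$ is the identity, and $f(0)=f'(0)=0$.
\medskip

Fix $p>n+2$ and denote the norm of $W^{2,1}_p(Q)$ by $\|\cdot\|$. As recalled in \cite{LWZ}, there is a $\rho_1\in(0,1)$ with the following property. If $y_0\in W^{2,p}(\Omega)\cap H^1_0(\Omega)$, $|y_0|_{W^{2,p}(\Omega)}\le\rho_1$ and $|u|_p\le\rho_1$, then \eqref{nl} has a unique strong solution, and
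\begin{equation}\label{wp}
|y|_{C^{1,0}(\overline Q)}+\|y\|\le C\big(|u|_p+|y_0|_{W^{2,p}(\Omega)}\big).
\end{equation}
For $\rho\in(0,\rho_1]$, put $\mathcal U_\rho=\{u\in L^p(Q_\omega):|u|_p\le\rho\}$. Given $q\in[1,\infty)$, $\alpha,\beta>0$ and $y_d\in L^\infty(Q)$, set
$$
J_1(u)=\frac\alpha q|y-y_d|_q^q+\frac\beta2|u|_2^2,\qquad
J_2(v)=\frac\alpha q|w-y_d|_q^q+\frac\beta2|v|_2^2,
$$
and consider
$$
{\bf(P_1)}\quad\min_{u\in\mathcal U_\rho}J_1(u)\qquad\mbox{and}\qquad
{\bf(P_2)}\quad\min_{v\in\mathcal U_\rho}J_2(v).
$$
Both problems have solutions, by the compactness argument of \cite[Lemma 5.1]{LWZ}. We denote optimal pairs by $(u^*,y^*)$ and $(v^*,w^*)$; they need not be unique. The data $(y_0,y_d)$ are said to be \emph{of size $\delta$} if $|y_0|_{W^{2,p}(\Omega)}\le\delta$ and $|y_d|_\infty\le\delta$. They are said to be \emph{smooth} if $y_0\in C_0^\infty(\Omega)$ and $y_d\in C_0^\infty(Q)$.

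In \cite[Theorems 1.2 and 1.3]{LWZ}, the estimate
\begin{equation}\label{old}
|u^*-v^*|_p+\|y^*-w^*\|\le C\delta^2
\end{equation}
is proved for $q=2$ with interior optimal controls, and for $q>2$ with a small fixed $\rho$. An example with $q=2$ is given there to show that the order is sharp. Second-order estimates have since been obtained for quadratic costs with a terminal constraint \cite{LWZ2}, and for null controllability \cite{KLZ}. H\"older and Lipschitz stability of semi-linear problems under perturbations is studied in \cite{DJV}, under growth conditions on the first and second variations of the cost. We know of no earlier result on the order of the linear approximation for $q<2$.

We begin with upper bounds. Throughout, $C$, $c$ and $\delta_0$ are positive constants which do not depend on $\delta$, $\rho$ or the data.

\begin{proposition}\label{upper}
Assume {\bf (H1)}. Let $\delta\le\delta_0$ and $\rho\in(0,\rho_1]$, and let the data be of size $\delta$. Put $M=|y^*|_\infty$.

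\noindent$(1)$ If $1<q<2$, then $M\le C\min\{\delta+\rho,\ \delta^{q/(q+n+2)}\}$ and
\begin{equation}\label{upM}
|u^*-v^*|_2\le C(\delta M)^{q/2},\qquad |y^*-w^*|_q\le C\delta M^{q/2}.
\end{equation}
If moreover $\rho\le\delta$, then $|u^*-v^*|_2\le C\delta^q$ and $|y^*-w^*|_2\le C\delta^{1+q/2}$.

\noindent$(2)$ If $q\ge2$, then $|u^*-v^*|_2\le C\delta^q$ and $|y^*-w^*|_2\le C\delta^2$. If $q>2$ and $\rho\ge\delta$, then also $|u^*-v^*|_p\le C\delta^q$.
\end{proposition}

For the lower bounds, we assume that the equation has a quadratic part:

\medskip
\noindent{\bf (H2)} $f\in C^3(\mathbb R)$, and at least one of the numbers $f''(0)$, $(a^{ij})'(0)$ is nonzero.
\medskip

\noindent Our main construction concerns $1<q<2$. For $s\ge2$, put
$$
\sigma_s=q-\Big(1-\frac2s\Big)\frac{q(2-q)}{3q+2}.
$$
Note that $\sigma_2=q$ and $4/5<\sigma_p<q$.

\begin{theorem}\label{sub}
Assume {\bf (H1)} and {\bf (H2)}, and let $1<q<2$ and $\kappa>0$. For every sufficiently small $\delta>0$, the following assertions hold.

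\noindent$(1)$ For each $\rho\in[\delta,\rho_1]$, there are smooth data of size $\delta$ for which all optimal pairs satisfy $|y^*|_\infty\le\delta$ and
$$|y^*-w^*|_1\ge\delta^{1+q/2+\kappa}.$$

\noindent$(2)$ If $\partial\omega$ is smooth, then for each $\rho\in[\delta^{4/5},\rho_1]$, there are smooth data of size $\delta$ for which all optimal pairs satisfy $|y^*|_\infty\le\delta$,
$$|u^*-v^*|_2\ge\delta^{q+\kappa}\qquad\mbox{and}\qquad|u^*-v^*|_p\ge\delta^{\sigma_p+\kappa}.$$

\noindent$(3)$ If $\partial\omega$ is smooth, then there are a $\rho\in(0,\delta]$ and smooth data of size $\delta$ for which all optimal pairs satisfy $|u^*-v^*|_2\ge\delta^{q+\kappa}$.
\end{theorem}

For the remaining exponents, there is no loss of $\delta^\kappa$.

\begin{theorem}\label{ends}
Assume {\bf (H1)} and {\bf (H2)}, and let $q=1$ or $q\ge2$. For every $\delta\le\delta_0$ and $\rho\in[\delta,\rho_1]$, there are smooth data of size $\delta$ for which all optimal pairs satisfy
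$$
|u^*-v^*|_2\ge c\,\delta^q\qquad\mbox{and}\qquad|y^*-w^*|_1\ge c\,\delta^{\min\{q,2\}}.
$$
\end{theorem}

These results determine the approximation order when the data and the admissible controls are all small. Let
$$
\mathcal E_u(\delta)=\sup|u^*-v^*|_2,\qquad\mathcal E_y(\delta)=\sup|y^*-w^*|_2,
$$
where the suprema are taken over all data of size $\delta$, all $\rho\in(0,\delta]$ and all optimal pairs.

\begin{theorem}\label{exact}
Assume {\bf (H1)} and {\bf (H2)}, and let $\partial\omega$ be smooth. Then, for every $q\ge1$,
$$
\lim_{\delta\to0}\frac{\log\mathcal E_u(\delta)}{\log\delta}=q,\qquad
\lim_{\delta\to0}\frac{\log\mathcal E_y(\delta)}{\log\delta}=
\begin{cases}1,&q=1,\\ 1+q/2,&1<q<2,\\ 2,&q\ge2.\end{cases}
$$
\end{theorem}

\begin{remark}
Let $\rho$ be fixed, as in \cite{LWZ}, and assume {\bf (H1)} and {\bf (H2)}. For $q>2$, the order of the control error in \eqref{old} can be raised from $2$ to $q$ and no further, while that of the trajectory error cannot be raised. For $q<2$, \eqref{old} fails, even for the trajectories in $L^1(Q)$. An estimate $|y^*-w^*|_q\le C\delta^{1+\theta}$ with some $\theta>0$ holds if and only if $q>1$. Finally, $\sigma_p<1$ when $q>1$ is close to $1$. For such $q$ and smooth $\partial\omega$, the control error in the norm of \eqref{old} is not even $O(\delta)$. The case $q=2$ is included only for completeness.
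\end{remark}

\begin{remark}
The exponent $q/2$ is known as a H\"older exponent for the metric projection in $L^q$, $1<q<2$ (see \cite{Bj}). This alone gives no lower bound here, since we can choose neither the subspace, which is given by the heat equation, nor the perturbation, which is produced by the nonlinearity. Our mechanism is as follows. Where the target is met exactly, a modelling error $\delta^2$ costs $\delta^{2q}$. Where it is missed by $\delta$, a displacement $Y$ costs only $\delta^{q-2}Y^2$. We let the target be met on a tiny set outside the control region, on which the modelling error can be reduced only by a caloric polynomial of high degree. Such a correction is very large elsewhere, and it remains profitable almost up to $|Y|=\delta^{1+q/2}$.
\end{remark}

\begin{remark}
The lower bounds are worst-case statements: the targets depend on $\delta$ and oscillate rapidly. For $1<q<2$ and fixed $\rho$, Theorem \ref{sub} shows that the orders in \eqref{upM} are attained, up to $\delta^\kappa$, with $M\le\delta$ (for the controls, when $\partial\omega$ is smooth). We do not know the worst-case size of $M$ in that setting, and so we do not claim that the orders of Theorem \ref{exact} are upper bounds there.
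\end{remark}

The paper is arranged as follows. Section \ref{s2} proves the upper bounds. Section \ref{s3} contains the construction for $1<q<2$. Section \ref{s4} proves Theorems \ref{ends} and \ref{exact}. Three auxiliary lemmas are proved in the Appendix.

\section{Proof of Proposition \ref{upper}}\label{s2}

Dividing the costs by $\alpha$, we assume from now on that $\alpha=1$. Integrals without a domain are over $Q$. Put $L=\partial_t-\Delta$ and $L^*=-\partial_t-\Delta$, and let $Sg$ be the solution of $L(Sg)=g$ with zero initial and boundary values. We use the $W^{2,1}_s$-estimates for linear parabolic equations \cite[Chapter IV, Theorem 9.1]{LSU} with $2\le s<\infty$. Their constants are uniform for uniformly elliptic, bounded and equicontinuous principal coefficients, and bounded lower-order coefficients.

Set $\widetilde a^{ij}=a^{ij}-a^{ij}(0)$ and $b^{ij}(s)=\int_0^s\widetilde a^{ij}(\tau)d\tau$. Then \eqref{nl} reads
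$$
Ly=F(y)+u,\qquad F(y)=\sum_{i,j}\big(b^{ij}(y)\big)_{x_ix_j}-f(y).
$$
For $y\in W^{2,1}_p(Q)$ and $\psi\in W^{2,1}_2(Q)$, both vanishing on $\Sigma$, we have
\begin{equation}\label{weak}
\int\psi F(y)=\int\Big(\sum_{i,j}b^{ij}(y)\psi_{x_ix_j}-f(y)\psi\Big).
\end{equation}
On bounded subsets of $W^{2,1}_p(Q)\subset C^{1,0}(\overline Q)$, {\bf (H1)} gives
\begin{equation}\label{Flip}
|F(y)-F(\bar y)|_p\le C(\|y\|+\|\bar y\|)\,\|y-\bar y\|.
\end{equation}

\noindent{\bf Proof of Proposition \ref{upper}.} We proceed in three steps.

\smallskip
{\bf Step 1.} Comparison with the zero control yields
\begin{equation}\label{apriori}
|y^*|_q+|w^*|_q\le C\delta.
\end{equation}
By \eqref{wp}, $M\le C(\delta+\rho)$. By \eqref{wp} and the Sobolev embedding, $y^*$ is uniformly Lipschitz in $x$ and $\frac12$-H\"older in $t$. Hence $|y^*|\ge M/2$ on a set of measure at least $cM^{n+2}$, and \eqref{apriori} gives $M^{q+n+2}\le C\delta^q$.

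Let $\phi(s)=|s|^{q-2}s$, and let $\eta$ and $z$ solve
$$
\eta_t+\sum_{i,j}a^{ij}(y^*)\eta_{x_ix_j}-f'(y^*)\eta=\phi(y^*-y_d),\qquad z_t+\Delta z=\phi(w^*-y_d),
$$
with zero boundary and terminal values. Then
\begin{equation}\label{vi}
\int_{Q_\omega}(\beta u^*-\eta)(u-u^*)\ge0,\qquad\int_{Q_\omega}(\beta v^*-z)(u-v^*)\ge0,\qquad\forall\,u\in\mathcal U_\rho.
\end{equation}
These are the optimality conditions of \cite[Sections 2 and 4]{LWZ}, with the adjoint equation written in non-divergence form. Their derivation requires only that $|s|^q$ be of class $C^1$, so they hold for all $q>1$.

Put $U=u^*-v^*$, $Y=y^*-w^*$, $W=\eta-z$ and $R=SF(y^*)$, so that $Y-R=SU$. Further, put
$$
\Phi=\phi(y^*-y_d)-\phi(w^*-y_d),\qquad F_2=-\sum_{i,j}\widetilde a^{ij}(y^*)\eta_{x_ix_j}+f'(y^*)\eta.
$$
Then $L^*W=-\Phi-F_2$. As in \cite[Section 3]{LWZ}, we test each inequality in \eqref{vi} with the other optimal control and add. This gives
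\begin{equation}\label{pair}
\beta|U|_2^2\le\int WU=-\int(\Phi+F_2)(Y-R).
\end{equation}
Since $|b^{ij}(y^*)|+|f(y^*)|\le CM|y^*|$, duality and \eqref{weak} give the first estimate below. The second follows from the equation for $\eta$:
\begin{equation}\label{RF}
|R|_s\le CM|y^*|_s\quad(1<s\le2),\qquad|F_2|_s\le CM|\phi(y^*-y_d)|_s\quad(2\le s<\infty).
\end{equation}

{\bf Step 2.} Let $1<q<2$, $q'=q/(q-1)$ and $D=\int\Phi Y$. For real $a\ne b$,
$$
|\phi(a)-\phi(b)|\le2|a-b|^{q-1},\qquad(\phi(a)-\phi(b))(a-b)\ge(q-1)(|a|+|b|)^{q-2}(a-b)^2.
$$
The first inequality gives $|\Phi|_{q'}^{q'}\le CD$. The second, together with H\"older's inequality and \eqref{apriori}, gives $|Y|_q^2\le C\delta^{2-q}D$. By \eqref{RF}, $|R|_q\le CM\delta$ and $|F_2|_{q'}\le CM\delta^{q-1}$. Therefore \eqref{pair} implies
$$
\beta|U|_2^2+D\le CM\delta D^{1/q'}+CM\delta^{q/2}D^{1/2}+CM^2\delta^q.
$$
By Young's inequality and $M\le C$, we obtain $|U|_2^2+D\le C(M\delta)^q$. This proves \eqref{upM}. If $\rho\le\delta$, then $|y^*|_\infty+|w^*|_\infty\le C\delta$, and hence $|Y|_2^2\le C\delta^{2-q}D\le C\delta^{2+q}$.

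\smallskip
{\bf Step 3.} Let $q\ge2$. In \eqref{vi}, take for $u$ the truncation of $u^*$ to $[-|\eta|/\beta,|\eta|/\beta]$. The integrand is negative wherever $u\ne u^*$. Thus $\beta|u^*|\le|\eta|$ a.e., and
$$
M\le C\|y^*\|\le C(\delta+|\eta|_p)\le C(\delta+|y^*|_p)\le C\big(\delta+M^{1-1/p}\delta^{1/p}\big).
$$
It follows that $\|y^*\|\le C\delta$, and then that $|u^*|_p\le C\delta^{q-1}$. The same bounds hold for $w^*$ and $v^*$. By \eqref{Flip} and \eqref{RF}, $\|R\|\le C\delta^2$ and $|F_2|_p\le C\delta^q$.

The function $\phi(y^*-R-y_d)-\phi(w^*-y_d)$ has the sign of $Y-R$, and it differs from $\Phi$ by at most $C\delta^{q-2}|R|\le C\delta^q$. Hence \eqref{pair} gives $\beta|U|_2^2\le C\delta^q|SU|_2$. So $|U|_2\le C\delta^q$ and $|Y|_2\le C\delta^2$.

If $q>2$ and $\rho\ge\delta$, both controls are interior points of $\mathcal U_\rho$. Then $\beta U=\chi_\omega W$, and
$$
|U|_p\le C(|\Phi|_p+|F_2|_p)\le C\delta^{q-2}(|U|_p+\delta^2)+C\delta^q.
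$$
For small $\delta$, this gives $|U|_p\le C\delta^q$. \qed

\section{Proof of Theorem \ref{sub}}\label{s3}

We first choose the initial datum. Define
$$
\mathcal Ng=\sum_{i,j}(a^{ij})'(0)g_{x_ix_j}-f''(0)g.
$$
By {\bf (H2)}, $\mathcal N\neq0$, and $|F(y)-\frac12\mathcal N(y^2)|_p\le C\|y\|^3$ for $\|y\|\le1$. Fix $x_0\in\Omega\setminus\overline\omega$. There is a $\varphi\in C_0^\infty(\Omega)$ with $\mathcal N(\varphi^2)(x_0)\ne0$, because $\varphi^2$ may be any positive smooth function near $x_0$. Let $w_0\in C^\infty(\overline Q)$ solve \eqref{lin} with $y_0=\varphi$ and $v=0$. Choose $t_0\in(0,T)$ so small that
$$
g_0:=\tfrac12\mathcal N(w_0^2)(X_0)\ne0,\qquad X_0=(x_0,t_0).
$$
In all our examples, $y_0=\delta\varphi$. Let $y^0$ be the corresponding solution of \eqref{nl} with $u=0$. After multiplying $\varphi$ by a small constant, we have $|\varphi|_{W^{2,p}(\Omega)}\le1$, $|w_0|_\infty\le1/4$ and $|y^0|_\infty\le\delta/4$. Write
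$$
y^0=\delta w_0+\delta^2G_\delta,\qquad G=\tfrac12S\mathcal N(w_0^2).
$$
By \eqref{Flip}, $\|G_\delta\|\le C$, and then $|F(y^0)-F(\delta w_0)|_p\le C\delta^3$. Therefore
\begin{equation}\label{G}
|G_\delta-G|_\infty\le C\delta,\qquad G\in W^{2,1}_p(Q)\cap C^\infty(Q),\qquad LG(X_0)=g_0.
\end{equation}

We need three lemmas, whose proofs are in the Appendix. Let $g_1,g_2:Q\to[-\delta,\delta]$ and $\lambda:Q\to[0,1]$ be measurable. By the \emph{averaged problems} we mean ${\bf(P_1)}$ and ${\bf(P_2)}$ with the integrand $|\cdot-y_d|^q$ replaced by $\lambda|\cdot-g_1|^q+(1-\lambda)|\cdot-g_2|^q$. The first lemma applies the classical idea of relaxation \cite{Young} to the target.

\begin{lemma}\label{relax}
Fix $\delta$, $\rho$ and $y_0$. Suppose that all optimal pairs of the averaged problems satisfy finitely many given strict inequalities of the forms $|u^*-v^*|_s>a$ $($with $s\le p)$, $|y^*-w^*|_1>a$ or $|y^*|_\infty<a$. Then there is a $y_d\in C_0^\infty(Q)$ with $|y_d|_\infty\le\delta$ for which all optimal pairs of ${\bf(P_1)}$ and ${\bf(P_2)}$ satisfy the same inequalities.
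\end{lemma}

Degrees of polynomials in $(x,t)$ are parabolic, that is, $t$ has degree two. Let $\mathcal P_k$ be the space of polynomials $P$ of degree at most $k$ which are caloric, meaning that $LP=0$. The Taylor polynomials of a caloric function are caloric. The next lemma is a variant of the Runge property of the heat equation (cf.\ \cite{Jones}), proved by the usual duality argument.

\begin{lemma}\label{jets}
For each $k$, there is a linear map $P\mapsto V_P$ from $\mathcal P_k$ to $C_0^\infty(Q_\omega)$ such that $P$ is the Taylor polynomial of degree $k$ of $(SV_P)(X_0+\cdot)$ at the origin.
\end{lemma}

\begin{lemma}\label{set}
There are arbitrarily large integers $k$ for which some finite union $K\subset\mathbb R^{n+1}$ of closed balls satisfies
$$
d_k<d_{k-1},\qquad\mbox{where }\ d_m=\min_{P\in\mathcal P_m}\frac1q\int_K|P(x,t)-g_0t|^q\,dxdt.
$$
\end{lemma}

\noindent{\bf Proof of Theorem \ref{sub}.} We proceed in six steps. Take $k$ and $K$ from Lemma \ref{set}, with $k$ large in terms of $n,p,q$ and $\kappa$, and put $\nu=(d_{k-1}-d_k)/3$. Constants may now depend on $k$ and $K$. For small $r>0$, set
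$$
K_r=\{(x_0+rx,\,t_0+r^2t):(x,t)\in K\},\qquad\mathcal T(H)=\frac1q\int_{K_r}|H-G_\delta|^q,
$$
and
$$
\mu=\delta^{2-q},\qquad A=r^{2-k},\qquad\gamma=r^{n+2+2q},\qquad\ell=\gamma A^{-q},\qquad B_s=A\ell^{-2+1/s}.
$$
For the assertions (1), (2) and (3), respectively, we define $r=r(\delta)$ by
\begin{equation}\label{r}
\mu A^2=\gamma r,\qquad\quad\mu B_2=\gamma^{1/2}r,\qquad\quad\mu B_p=\gamma^{1/2}r.
\end{equation}
Note that $B_p\ge B_2\ge A^{5/2}$. So each equation in \eqref{r} has the form $\mu=r^m$ with $m\ge2k-4$. Hence $r\to0$ as $\delta\to0$, and since $\delta\le\mu$,
\begin{equation}\label{rd}
\delta\le r^{2k-4}.
\end{equation}
In particular, a power of $r$ whose exponent does not depend on $k$ is at least $\delta^{\kappa/2}$ when $k$ is large. By Lemma \ref{relax}, it suffices to prove the assertions, with strict inequalities, for suitable averaged problems.

\smallskip
{\bf Step 1.} We show that a good fit on $K_r$ is possible, but only with amplitude $A$. Fix a ball $\mathcal O$ centered at $X_0$ whose closure lies in $(\Omega\setminus\overline\omega)\times(0,T)$. We claim that, for small $\delta$:

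\smallskip
\noindent(a) there is a $V_r\in C_0^\infty(Q_\omega)$ with $|V_r|_\infty+|SV_r|_{C^{1,0}(\overline Q)}\le CA$ and $\mathcal T(SV_r)\le(d_k+\nu)\gamma$;

\noindent(b) if $V\in L^p(Q_\omega)$ and $\mathcal T(SV)\le(d_k+2\nu)\gamma$, then $|SV|_{L^1(\mathcal O)}\ge cA$.
\smallskip

By \eqref{G}, the Taylor polynomial of degree two of $G(X_0+\cdot)$ is $P_0+g_0t$ for some $P_0\in\mathcal P_2$. Together with \eqref{rd}, this gives, uniformly on $K$,
\begin{equation}\label{taylor}
G_\delta(x_0+rx,t_0+r^2t)=P_0(rx,r^2t)+r^2g_0t+O(r^3).
\end{equation}
Let $P\in\mathcal P_k$ attain $d_k$. Let $V_r$ be the control given by Lemma \ref{jets} for the polynomial $P_0(x,t)+r^2P(x/r,t/r^2)$, whose coefficients are $O(A)$. By linearity, every fixed derivative of $V_r$ and of $SV_r$ is $O(A)$. The Taylor remainder of $SV_r$ on $K_r$ is thus $O(Ar^{k+1})=O(r^3)$. Hence
$$
r^{-2}(SV_r-G_\delta)(x_0+rx,t_0+r^2t)=P(x,t)-g_0t+O(r)\quad\mbox{on }K.
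$$
So $\mathcal T(SV_r)=(d_k+O(r))\gamma$, which proves (a).

In (b), $SV$ is caloric in $\mathcal O$. By the interior estimates, it differs on $K_r$ from its Taylor polynomial of degree $k-1$ by at most $Cr^k|SV|_{L^1(\mathcal O)}$. By \eqref{taylor}, there is a $\widetilde P\in\mathcal P_{k-1}$ with
$$
r^{-2}(SV-G_\delta)(x_0+rx,t_0+r^2t)=\widetilde P(x,t)-g_0t+O\big(r+A^{-1}|SV|_{L^1(\mathcal O)}\big)\quad\mbox{on }K.
$$
The triangle inequality in $L^q(K)$ gives
$$
(d_k+3\nu)^{1/q}\le(d_k+2\nu)^{1/q}+C\big(r+A^{-1}|SV|_{L^1(\mathcal O)}\big),
$$
and (b) follows.

\smallskip
{\bf Step 2.} We define the averaged problems. For (1), let $E=K_r$. For (2) and (3), let $E=K_r\cup Q_\omega$. For (1) and (2), let $h=0$. For (3), a function $h\in C_0^\infty(Q_\omega)$ with $|h|_\infty\le\delta/4$ will be chosen in Step 6. Take
$$
\lambda=\tfrac12,\qquad g_{1,2}=y^0+h\pm\tfrac\delta2\chi_{Q\setminus E}.
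$$
Up to an additive constant, which we drop, the tracking term of a state $y$ is
$$
\frac1q\int_E|y-y^0-h|^q+\int_{Q\setminus E}\Lambda(y-y^0),\qquad
\Lambda(s)=\frac{|s+\frac\delta2|^q+|s-\frac\delta2|^q-2(\frac\delta2)^q}{2q}.
$$
We have $0\le\Lambda(s)\le C\delta^{q-2}s^2$ for all $s$. The upper bound follows from Taylor's formula for $|s|\le\delta/4$, and from $\Lambda(s)\le C|s|^q$ for $|s|\ge\delta/4$. When $h=0$, the zero control has zero cost in the quasi-linear problem, so
\begin{equation}\label{zero}
(u^*,y^*)=(0,y^0)\qquad\mbox{if }h=0.
\end{equation}

In the linear problem, write $v=\delta^2V$ and $\widetilde h=\delta^{-2}h$, and let $\delta^{2q}I(V)$ be the cost of $v$. Since $w-y^0=\delta^2(SV-G_\delta)$,
\begin{equation}\label{I}
0\le I(V)-\frac1q\int_E|SV-G_\delta-\widetilde h|^q\le C\mu|SV-G_\delta|_2^2+C\mu^2|V|_2^2.
\end{equation}
In particular, $\mathcal T(SV)\le I(V)$. We write $v^*=\delta^2V^*$ and $H^*=SV^*$.

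\smallskip
{\bf Step 3.} We prove (1). Here $\delta^2A=\delta^{1+q/2}(\gamma r)^{1/2}$, so $\delta^2V_r\in\mathcal U_\rho$ for $\rho\ge\delta$. By (a) and \eqref{I},
$$
I(V^*)\le I(V_r)\le(d_k+\nu)\gamma+C\mu A^2\le(d_k+2\nu)\gamma.
$$
By (b) and \eqref{zero},
$$
|y^*-w^*|_1=\delta^2|H^*-G_\delta|_1\ge\delta^2(cA-C)>\delta^{1+q/2+\kappa}.
$$
Also $|y^*|_\infty\le\delta/4$. This proves (1).

\smallskip
{\bf Step 4.} We turn to (2) and (3), where the control has to form a layer along $\partial\omega$. In both cases, for large $k$, we have by \eqref{r} and \eqref{rd}
\begin{equation}\label{small}
\mu^2B_2^2\le\gamma r^2,\qquad\mu A^2\le A^{-1/2}=o(\gamma),\qquad\delta^q=o(\gamma).
\end{equation}
We claim that there is a constant $C_1$ such that, if $|\widetilde h|_q^q=o(\gamma)$ and $\rho\ge C_1\delta^2B_p$, then for small $\delta$,
\begin{equation}\label{layer}
|v^*-Lh|_s\ge c\,\delta^2B_s,\qquad s=2,\,p.
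\end{equation}

Let $\varepsilon\in(0,1)$. Choose a smooth $\xi:\overline\Omega\to[0,1]$ which equals $1$ near $\overline\Omega\setminus\omega$, vanishes at the points of $\omega$ whose distance to $\partial\omega$ is at least $\varepsilon\ell$, and satisfies $|\nabla^i\xi|\le C(\varepsilon\ell)^{-i}$ for $i=1,2$. Put $H=G+\xi(SV_r-G)$ and
$$
V=LH=(1-\xi)LG+\xi V_r-2\nabla\xi\cdot\nabla(SV_r-G)-(SV_r-G)\Delta\xi.
$$
Then $V$ vanishes outside $Q_\omega$, $H=SV$, and $H=SV_r$ on $K_r$. Moreover, $|H|_\infty\le CA$ and $|V|_s\le C(\varepsilon)B_s$ for $s=2,p$. Since $A^q\ell=\gamma$,
$$
\frac1q\int_{Q_\omega}|H-G_\delta-\widetilde h|^q\le C\big(\varepsilon\gamma+\delta^q+|\widetilde h|_q^q\big),
$$
with $C$ independent of $\varepsilon$. Fix $\varepsilon$ with $C\varepsilon\le\nu/2$, and let $C_1=C(\varepsilon)$. Then $\delta^2V\in\mathcal U_\rho$. By (a), \eqref{I} and \eqref{small}, $I(V^*)\le I(V)\le(d_k+2\nu)\gamma$. Put $Z=H^*-G-\widetilde h$. From (b), \eqref{I} and \eqref{G}, we get
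\begin{equation}\label{two}
|H^*|_{L^1(\mathcal O)}\ge cA,\qquad|Z|_{L^q(Q_\omega)}\le C\gamma^{1/q}=CA\ell^{1/q}.
\end{equation}

We compare these two bounds on $\Sigma_\omega=\partial\omega\times(0,T)$. Let $\psi$ solve $L^*\psi=\chi_{\mathcal O}\,{\rm sgn}\,H^*$ in $(\Omega\setminus\overline\omega)\times(0,T)$, with zero lateral and terminal values. Then $|\nabla\psi|\le C$ by the $W^{2,1}_p$-estimate. Since $H^*$ is caloric in this set and vanishes on $\Sigma$ and at $t=0$, Green's formula gives
\begin{equation}\label{green}
|H^*|_{L^1(\mathcal O)}\le C|H^*|_{L^1(\Sigma_\omega)}\le C+C|Z|_{L^1(\Sigma_\omega)}.
\end{equation}
Every $g\in W^{2,1}(0,l)$ satisfies $|g(0)|\le C\int_0^l(l^{-1}|g|+l|g''|)$. We apply this on the inner normals to $\partial\omega$, integrate over $\Sigma_\omega$, and use H\"older's inequality. For all small $l$, this yields
\begin{equation}\label{trace}
|Z|_{L^1(\Sigma_\omega)}\le C\big(l^{-1/q}|Z|_{L^q(Q_\omega)}+l^{2-1/s}|\nabla^2Z|_s\big).
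\end{equation}
Further, $Z=S(V^*-L\widetilde h-LG)$, so $|\nabla^2Z|_s\le C(|V^*-L\widetilde h|_s+1)$. Taking $l=C_2\ell$ in \eqref{two}--\eqref{trace}, we find
$$
cA\le C+CC_2^{-1/q}A+C(C_2\ell)^{2-1/s}|V^*-L\widetilde h|_s.
$$
Choosing first $C_2$ large and then $\delta$ small, we obtain \eqref{layer}.

\smallskip
{\bf Step 5.} We prove (2). The second equation in \eqref{r} means that $A^{(3q+2)/2}=\mu^{-1}\gamma^2r$. With $\theta_s=1+q(1-2/s)/(3q+2)$, it follows that
$$
\delta^2B_s=\delta^2(\mu^{-1}\gamma^2r)^{\theta_s}\gamma^{-2+1/s}=\delta^{\sigma_s}r^{m_s},
$$
where $m_s>0$ does not depend on $k$. Since $\sigma_p>4/5$, Step 4 applies with $h=0$ for all $\rho\ge\delta^{4/5}$. By \eqref{zero} and \eqref{layer}, $|y^*|_\infty\le\delta/4$ and $|u^*-v^*|_s>\delta^{\sigma_s+\kappa}$ for $s=2,p$.

\smallskip
{\bf Step 6.} We prove (3). We choose $h$ so that the quasi-linear problem spends almost its whole control budget on following $h$. The linear problem cannot do the same, by Step 4. Put
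$$
\rho=C_1\delta^2B_p=C_1\delta^q\gamma^{1/2}r\le\delta,\qquad N=r^{1/q}\rho^{1-2/q}.
$$
Then $N\ge(r/\mu)^{1/q}\to\infty$. Fix a nonzero $\vartheta\in C_0^\infty(Q_\omega)$. The numbers $c_N=|\vartheta\cos(Nt)|_p$ have a positive limit. Define
$$
e=\frac{\vartheta\cos(Nt)}{c_N},\qquad h=(1-N^{-1/2})\,\frac{\rho\,\vartheta\sin(Nt)}{Nc_N}.
$$
The function $h$ and its first and second spatial derivatives are $O(\rho/N)$. Thus $|h|_\infty\le\delta/4$ and $|\widetilde h|_q^q\le C\delta^{-2q}\rho^2/r\le C\gamma r$, so Step 4 applies.

The function $u^0=Lh-F(y^0+h)+F(y^0)$ is supported in $Q_\omega$. Both $Lh$ and $u^0$ equal $(1-N^{-1/2})\rho e+O(\rho/N)$ in $L^p(Q)$. Hence $u^0\in\mathcal U_\rho$, and its state in \eqref{nl} is $y^0+h$. Its cost is at most $C\rho^2$, and so every optimal pair satisfies
$$
|y^*-y^0-h|_{L^q(Q_\omega)}\le C\rho^{2/q}.
$$
Let $\Theta=|e|^{p-2}e$. Since $p>3$, we have $\Theta\in C_0^2(Q_\omega)$, with
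$$
|\Theta|+|\nabla^2\Theta|\le C,\qquad|\Theta_t|\le CN,\qquad|\Theta|_{p/(p-1)}=\int\Theta e=1.
$$
Testing the equations for $y^*$ and $y^0+h$ with $\Theta$, and using \eqref{weak}, we get
$$
\Big|\int\Theta(u^*-u^0)\Big|\le CN\rho^{2/q}=Cr^{1/q}\rho.
$$
Therefore $\int\Theta u^*=(1+o(1))\rho$.

On the other hand, \eqref{layer} gives $|v^*-\rho e|_p\ge c\rho$, while $|v^*|_p\le\rho=|\rho e|_p$. By the uniform convexity of $L^p$, there is a $c'>0$ such that $|v^*+\rho e|_p\le(2-c')\rho$. Hence $\int\Theta v^*\le(1-c')\rho$. As $\Theta$ is bounded, we conclude that $|u^*-v^*|_2\ge c\rho>\delta^{q+\kappa}$. \qed

\section{Proofs of Theorems \ref{ends} and \ref{exact}}\label{s4}

We keep $\varphi$, $w_0$, $X_0$, $y^0$, $G$ and $G_\delta$ from Section \ref{s3}. Lemmas \ref{relax} and \ref{jets} hold for every $q\ge1$.

\medskip
\noindent{\bf Proof of Theorem \ref{ends}.} We proceed in three steps.

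\smallskip
{\bf Step 1.} By Lemma \ref{jets}, there is a $\vartheta\in C_0^\infty(Q_\omega)$ such that $S\vartheta$ and $w_0$ have the same Taylor polynomial of degree two at $X_0$. Then $\mathcal N(w_0S\vartheta)(X_0)=2g_0\ne0$. Taking a bump function near $X_0$, we obtain $\zeta\in C_0^\infty((\Omega\setminus\overline\omega)\times(0,T))$ with
$$
|L^*\zeta|\le1,\qquad\int w_0(\mathcal N\zeta)S\vartheta\ne0,\qquad\int\zeta\,\mathcal N(w_0^2)\ne0.
$$
Put $\Psi=2^{1-q}w_0\mathcal N\zeta+(q-1)2^{2-q}G$. After changing the signs of $\zeta$ and $\vartheta$ if necessary, we have
$$
\int\Psi S\vartheta=-2c_0<0.
$$

Consider the averaged problems with $g_1=\delta w_0-\delta/2$, $g_2=\delta w_0+\delta/2$ and $\lambda=(1+L^*\zeta)/2$. Their tracking integrand is $\Lambda(y-\delta w_0)$, where now
$$
\Lambda(s)=\frac\lambda q\Big|s+\frac\delta2\Big|^q+\frac{1-\lambda}q\Big|s-\frac\delta2\Big|^q.
$$
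This function is convex in $s$. For $|s|\le\delta/4$,
\begin{equation}\label{Lam}
\Lambda'(s)=(\delta/2)^{q-1}L^*\zeta+(q-1)(\delta/2)^{q-2}s+O(\delta^{q-3}s^2),\qquad0\le\Lambda''(s)\le C.
\end{equation}
The bound on $\Lambda''$ is where we use that $q=1$ or $q\ge2$. For every control $v$, we have $\int(L^*\zeta)Sv=\int\zeta v=0$. By convexity, the only optimal pair of the averaged linear problem is $(v^*,w^*)=(0,\delta w_0)$.

\smallskip
{\bf Step 2.} Let $J$ be the averaged cost of the quasi-linear problem. For $u\in\mathcal U_\rho$ with state $y$, put $h=y-y^0$. By \eqref{wp}, $h$ solves a uniformly parabolic equation in divergence form, with bounded coefficients and source $u$. The energy estimate and the parabolic Sobolev inequality give
\begin{equation}\label{energy}
|h|_{2+4/n}\le C|u|_2.
\end{equation}
On the support of $\zeta$, we have $Lh=F(y^0+h)-F(y^0)$. By \eqref{weak} and Taylor's formula,
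$$
\int hL^*\zeta=\delta\int w_0(\mathcal N\zeta)h+O\big(\delta^2|h|_1+|h|_2^2\big).
$$
Combining this with \eqref{Lam} and \eqref{G}, we obtain
\begin{equation}\label{first}
\int\Lambda'(\delta^2G_\delta)h=\delta^q\int\Psi h+O\big(\delta^{q+1}|h|_1+|h|_2^2\big).
\end{equation}

Take $u=\tau\delta^q\vartheta$ with a small constant $\tau>0$. This control is admissible, since $\rho\ge\delta$. By \eqref{wp} and \eqref{Flip}, $\|h-Su\|\le C\delta\|h\|$. Hence $\|h\|\le C\tau\delta^q$ and $\|h-Su\|\le C\tau\delta^{q+1}$. In particular, $\delta^2|G_\delta|+|h|\le\delta/4$. By \eqref{Lam} and \eqref{first},
\begin{equation}\label{gain}
J(u)-J(0)\le\delta^{2q}\big(-2c_0\tau+C\tau\delta+C\tau^2\big)\le-c_0\tau\delta^{2q},
\end{equation}
provided that $\tau$ and $\delta$ are small.

\smallskip
{\bf Step 3.} Now let $u=u^*$ and $h=y^*-y^0$. By \eqref{gain}, the convexity of $\Lambda$ and \eqref{first},
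$$
c_0\tau\delta^{2q}+\frac\beta2|u^*|_2^2\le C\delta^q|h|_1+C|h|_2^2.
$$
Interpolation and \eqref{energy} give $C|h|_2^2\le\frac\beta2|u^*|_2^2+C'|h|_1^2$. Therefore $|h|_1\ge c\delta^q$. By \eqref{energy}, $|u^*-v^*|_2=|u^*|_2\ge c\delta^q$.

Let $Y=y^*-w^*=h+\delta^2G_\delta$. If $q=1$, then $|Y|_1\ge c\delta-C\delta^2$. For $q\ge2$, we use \eqref{weak} again:
$$
\int YL^*\zeta=\int\zeta F(\delta w_0+Y)=\frac{\delta^2}2\int\zeta\,\mathcal N(w_0^2)+O\big(\delta^3+|Y|_1\big).
$$
Hence $|Y|_1\ge c\delta^2$. After decreasing $c$, Lemma \ref{relax} completes the proof. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{exact}.} For $q>1$, the upper bounds on $\mathcal E_u$ and $\mathcal E_y$ are given by Proposition \ref{upper}. For $q=1$, they follow from $\rho\le\delta$, \eqref{wp} and its linear analogue. For $1<q<2$, the lower bounds follow from Theorem \ref{sub}(3) and from Theorem \ref{sub}(1) with $\rho=\delta$, since $\kappa>0$ is arbitrary. For the other exponents, they follow from Theorem \ref{ends} with $\rho=\delta$. \qed

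\section{Appendix}

Here we prove the three lemmas stated in Section \ref{s3}.

\medskip
\noindent{\bf Proof of Lemma \ref{relax}.} Choose measurable sets $D_m\subset Q$ with $\chi_{D_m}\to\lambda$ weakly$^*$ in $L^\infty(Q)$. Then choose $y_d^m\in C_0^\infty(Q)$ with
$$
|y_d^m|_\infty\le\delta,\qquad|y_d^m-g_1\chi_{D_m}-g_2\chi_{Q\setminus D_m}|_1\le1/m.
$$
For each $y\in C(\overline Q)$,
$$
\int|y-y_d^m|^q\to\int\big(\lambda|y-g_1|^q+(1-\lambda)|y-g_2|^q\big).
$$
These functionals are uniformly Lipschitz on bounded subsets of $C(\overline Q)$. The admissible states of both systems are bounded in $W^{2,1}_p(Q)$, and hence lie in a compact subset of $C(\overline Q)$. So the costs with targets $y_d^m$ converge to the averaged costs uniformly on $\mathcal U_\rho$.

Suppose that, for every $m$, some optimal pairs for the target $y_d^m$ violate one of the inequalities. Their controls form minimizing sequences for the averaged problems. Along a subsequence, the same inequality is violated, the controls converge weakly in $L^p$, and the states converge in $C^{1,0}(\overline Q)$ to the states of the limit controls. The limits are optimal pairs of the averaged problems. By the weak lower semicontinuity of norms, they violate that inequality too. This is a contradiction. \qed

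\medskip
\noindent{\bf Proof of Lemma \ref{jets}.} A caloric polynomial is determined by its restriction to $t=0$, and $SV$ is caloric near $X_0$. So it suffices to show that the linear map
$$
C_0^\infty(\omega\times(0,t_0))\ni V\mapsto\big(\partial_x^{\bf m}SV(X_0)\big)_{|{\bf m}|\le k}
$$
is onto. Let $(c_{\bf m})$ be orthogonal to its range, and let $\mathcal G(x,x',s)$ be the Dirichlet heat kernel of $\Omega$. Then
$$
\psi(x',s)=\sum_{\bf m}c_{\bf m}\partial_x^{\bf m}\mathcal G(x_0,x',s)
$$
vanishes on $\omega\times(0,t_0)$. This function is caloric in $\Omega\times(0,\infty)$, and hence analytic in $x'$. As $\Omega$ is connected, it vanishes on $\Omega\times(0,t_0)$. Thus
$$
\sum_{\bf m}c_{\bf m}\partial_x^{\bf m}(e^{s\Delta}g)(x_0)=0,\qquad\forall\,g\in C_0^\infty(\Omega),\ s\in(0,t_0).
$$
Letting $s\to0$, we get $\sum c_{\bf m}\partial^{\bf m}g(x_0)=0$ for all such $g$. So every $c_{\bf m}$ is zero. \qed

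\medskip
\noindent{\bf Proof of Lemma \ref{set}.} Let $k_0\ge2$. Choose a finite set $\mathcal Z=\{(x_i,t_i)\}\subset\mathbb R^{n+1}$ on which no nonzero polynomial of degree at most $k_0$ vanishes identically, for instance a large grid. Since $g_0t$ is not caloric, no element of $\mathcal P_{k_0}$ agrees with it on $\mathcal Z$.

On the other hand, every function on $\mathcal Z$ is the restriction of a caloric polynomial. Indeed, suppose that $\sum_ic_iP(x_i,t_i)=0$ for all caloric polynomials $P$. Choose a unit vector ${\bf e}$ for which the pairs $({\bf e}\cdot x_i,t_i)$ are distinct. The Taylor coefficients of $s\mapsto\exp(s\,{\bf e}\cdot x+s^2t)$ are caloric polynomials. Hence
$$
\sum_ic_i\exp(s\,{\bf e}\cdot x_i+s^2t_i)=0,\qquad\forall\,s\in\mathbb R.
$$
These exponentials have different growth rates as $s\to+\infty$, so all $c_i$ vanish.

Let $k$ be the least integer such that some element of $\mathcal P_k$ agrees with $g_0t$ on $\mathcal Z$. Then $k>k_0$. Let $K$ be the union of the closed balls of radius $\varepsilon$ centered at the points of $\mathcal Z$; they are disjoint for small $\varepsilon$. The interpolating polynomial shows that $d_k\le C\varepsilon^{n+1+q}$. By scaling and the equivalence of norms on polynomials of bounded degree, every $P\in\mathcal P_{k-1}$ satisfies
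$$
\int_K|P-g_0t|^q\,dxdt\ge c\,\varepsilon^{n+1}\sum_i|P(x_i,t_i)-g_0t_i|^q\ge c'\varepsilon^{n+1},
$$
with $c,c'>0$ independent of $P$ and $\varepsilon$. The last inequality holds because, by the minimality of $k$, the restriction of $g_0t$ to $\mathcal Z$ lies outside the subspace $\mathcal P_{k-1}|_{\mathcal Z}$. Hence $d_k<d_{k-1}$ for small $\varepsilon$. \qed

\end{document}
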